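# The Training Objective Bounds the Risk: Optimal Generalization Bounds for Pairwise Ranking with Learned Embeddings

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study recommender systems that learn user embeddings, item embeddings and a scoring network by minimizing a pairwise ranking loss on implicit feedback. Sidana et al. gave a generalization bound for the worst case in which each of $N$ users provides only $n$ preferred items. That bound keeps the representation fixed, and its error term does not vanish as $N$ grows. We prove a variance-dependent bound in which the representation is learned. Suppose that each training triplet is charged $\lambda$ times the $p$-th powers of its embedding norms, with $0<p\le2$. Once $\lambda$ exceeds a threshold of order $n^{-p/4}$, the penalized training objective bounds the ranking risk uniformly over all models. The error term tends to zero with the number of users, even when $n$ is constant. It involves neither the embedding dimension nor the network width, and item popularity is arbitrary. We show that the threshold has the optimal order, and that the resulting excess risk is minimax optimal with no logarithmic gap.

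## 1 Introduction

Recommender systems usually observe many users and little about each of them. The feedback is often implicit, such as a click on one offer and no click on another. A common approach embeds users and items in a vector space and trains the embeddings so that preferred items receive higher scores. BPR [2] and the neural model RecNet of Sidana et al. [1] are of this kind.

The training triplets share items, so they are not independent. Theorem 1 of [1] addresses this by graph coloring. It considers $N$ users, each with $n$ preferred items and at least $n$ others, a fixed feature map, and linear scores of norm at most $B$ whose loss has variance at most $r$. It bounds the gap between true and empirical risk by

$$
\frac{2B\mathfrak C}{Nn}+\frac52\left(\sqrt{\frac{2B\mathfrak C}{Nn}}+\sqrt{\frac r2}\right)\sqrt{\frac{\log(1/\delta)}{n}}+\frac{25}{48}\frac{\log(1/\delta)}{n},\tag{1}
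$$

where $\mathfrak C$ is a kernel trace term. This leaves out the embeddings, which are most of the parameters of RecNet. Including them is delicate: every new user brings a new free vector and only a few observations to determine it.

We make two contributions.

1. We extend (1) to jointly learned embeddings and scoring networks, under the penalty that RecNet uses, with $Nn$ in place of $n$ in the confidence terms (Theorem 1).
2. We prove that the required regularization is necessary (Theorem 2) and that the resulting learning rates are minimax optimal (Theorem 3), up to factors that depend only on the depth of the network.

Section 2 presents the framework and the bound. Section 3 discusses earlier work, Section 4 treats optimality, and Section 5 concludes. The proofs are in the Appendix.

## 2 Ranking risk with learned user and item embeddings

There are $N$ users and $M$ items. User $u$ has two arbitrary distributions over items: $P_u^+$ for preferred items and $P_u^-$ for the others. The sample $S$ contains $n_u^+$ draws from $P_u^+$ and $n_u^-$ draws from $P_u^-$, all independent. As in the worst-case analysis of [1], we use the smallest amount of feedback:

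$$
n=\min_u\min(n_u^+,n_u^-),\qquad m=Nn.
$$

Let $P$ be the law of the triplet $z=(i,u,i')$, where $u$ is uniform and, given $u$, the items $i\sim P_u^+$ and $i'\sim P_u^-$ are independent. Let $\hat P$ be the empirical law, which picks a uniform user and then one of that user's $n_u^+n_u^-$ observed pairs uniformly. We write $Ph$ and $\hat Ph$ for the means of a function $h$.

### 2.1 Model and learning objective

Let $\sigma(t)=\max(t,0)$. The networks of depth $D$ on $\mathbb R^k$, of any width, are defined by

$$
\mathcal G_0=\{x\mapsto\langle\beta,x\rangle:\|\beta\|_\infty\le1\},\qquad
\mathcal G_D=\Big\{\sum_l c_l\,\sigma\circ g_l:\ \sum_l|c_l|\le1,\ g_l\in\mathcal G_{D-1}\Big\}.
$$

Every $g\in\mathcal G_D$ is positively homogeneous and satisfies $|g(x)|\le\|x\|_1$.

Fix a feature map $\Phi$ with values in a Hilbert space, a depth $D\ge0$, and $A,B\ge0$. The class $\mathcal F$ consists of the functions $f(i,u,i')=s(u,i)-s(u,i')$ with

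$$
s(u,i)=\langle w,\Phi(u,i)\rangle+A\,g(U_u\odot V_i),\qquad \|w\|\le B,\quad g\in\mathcal G_D.
$$

Here $\odot$ is the element-wise product. **The dimension $k$ and the embeddings $U_u,V_i\in\mathbb R^k$ are unrestricted.** We identify $f$ with its parameters. The case $A=0$ is the class analyzed in [1]. The case $B=0$ is the RecNet architecture without biases, and for $D=0$ it includes matrix factorization.

The ranking risk is $\mathcal L(f)=P(f\le0)$, so ties count as errors. The variance of the zero-one loss is $\mathcal L(f)(1-\mathcal L(f))$. For a margin $\gamma>0$, let $\ell(t)=\min\{1,(1-t/\gamma)_+\}$ and $\mathcal L_\gamma(f)=P\ell(f)$. The training objective is

$$
\hat{\mathcal J}_\lambda(f)=\hat P\big[\ell(f)+\lambda\,\omega_f\big],\qquad
\omega_f(i,u,i')=\|U_u\|^p+\|V_i\|^p+\|V_{i'}\|^p.
$$

The penalty of RecNet is the case $p=1$. Weight decay applied to each sampled triplet is the case $p=2$. For $\gamma=2\log2$ we have $\ell(t)\le\log_2(1+e^{-t})$, so Theorem 1 also holds with this logistic loss in the objective.

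A margin is needed even when $A=0$, although (1) is stated in [1] for the empirical zero-one loss. To see this, take $\Phi(u,i)=e_i$, and let $P_u^+$ and $P_u^-$ be uniform on two very large disjoint sets. Give $w$ coordinates of equal size, with the correct sign on observed items and the wrong sign on all others. The empirical error is zero and the risk is close to one, while (1) tends to zero with $n$. We therefore compare with the margin form of (1), in which $B$ becomes $B/\gamma$.

### 2.2 Generalization bound

The kernel term of [1] is

$$
\mathfrak C=\big(m\,P\|\Phi(u,i)-\Phi(u,i')\|^2\big)^{1/2}.
$$

Define the popularity of item $i$ by $\mu_i=n\sum_u(P_u^+(i)+P_u^-(i))$, so that $\sum_i\mu_i=2m$. At a level $\nu$, call $i$ *frequent* if $\mu_i\ge\nu$ and *rare* otherwise. Let $H$ be the number of frequent items, and put

$$
T(\nu)=\frac1{2m}\sum_{i:\,\mu_i<\nu}\mu_i,\qquad H^*=H\big(1+\log(1+N/H)\big),
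$$

with $H^*=0$ if $H=0$. Thus $T(\nu)$ is the share of the feedback that concerns rare items.

**Theorem 1.** *Let $0<p\le2$, $A>0$, $r>0$, $0<\delta<1$ and $t=\log(2/\delta)$. Put $a=2^DA/\gamma$. Choose $\nu\in[1,n]$ and*

$$
\lambda\ \ge\ \lambda_\nu:=9\left(\frac{2^{11}a^2}{\nu}\right)^{p/4}.
$$

*With probability at least $1-\delta$, every $f\in\mathcal F$ whose zero-one loss has variance at most $r$ satisfies*

$$
\mathcal L(f)\le\hat{\mathcal J}_\lambda(f)+\mathfrak B+2\sqrt{\frac{(\mathfrak B+2r)\,t}{Nn}}+\frac{12\,t}{Nn},\tag{2}
$$

*where*

$$
\mathfrak B=\frac{6B\mathfrak C}{\gamma Nn}+15\,T(\nu)+\frac{8\sqrt\nu\,H^*}{Nn}.
$$

*If $A=0$, then (2) holds with $\lambda=0$, $\mathfrak B=2B\mathfrak C/(\gamma Nn)$, $t=\log(1/\delta)$, and $4$ in place of $12$.*

Appendix A contains the proof. The theorem has the following consequences.

- **The error term vanishes with a constant amount of feedback per user.** Take $\nu=n$ and suppose $\|\Phi\|\le1$. Since $T(\nu)\le M\nu/(2m)$,
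$$
\mathfrak B\le\frac{12B}{\gamma\sqrt{Nn}}+\frac{8M}{N}\left(1+\frac{1+\log(1+N/M)}{\sqrt n}\right).
$$
This tends to zero as $N/M\to\infty$. The penalty already present in the objective pays for the $N$ user vectors.

- **No dimension appears.** The bound is uniform over $k$ and over the width. The catalog size can be removed as well: $H^*\le H+N\le3m/\nu$ gives
$$
\mathfrak B\le\frac{6B\mathfrak C}{\gamma Nn}+15\,T(\nu)+\frac{24}{\sqrt\nu}.\tag{3}
$$

- **The fixed-feature bound is a special case.** For $A=0$, the first term is that of the margin form of (1). The remaining terms are smaller as soon as $N\ge8$, by factors of order $\sqrt N$ and $N$.

## 3 Related work

### 3.1 Learning with interdependent data

The analysis of [1] rests on Janson's fractional covers [3], on fractional Rademacher complexity [4], and on the concentration inequality of Ralaivola and Amini [5]. Shao and Wu [6] extended this approach to several dependency graphs. With one graph per user, the confidence term of their base bound has order $\sqrt{rt/n}$.

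For fixed features, the order $\sqrt{rt/(Nn)}$ can also be reached by applying [5] to the graph of all users. The new content of Theorem 1 is therefore the case $A>0$. There the class is unbounded and is controlled only by a penalty that depends on the sample.

### 3.2 Norm-based bounds for collaborative filtering

For $p=2$, our penalty is the factored form of the weighted trace norm [7], with empirical weights. The closest work is that of Foygel et al. [8] on matrix completion from $m$ independent entries. Write $\Lambda$ for the squared norm bound and $\bar N=\max(N,M)$. They prove excess risk $O(\sqrt{\Lambda\bar N\log\bar N/m})$ for uniform marginals, product distributions or smoothed weights. For a bounded loss, arbitrary sampling and the true unsmoothed weights, they prove $O((\Lambda\bar N\log\bar N/m)^{1/3})$. They ask whether empirical weights can remove the logarithm. For pairwise comparisons under balanced sampling, Park et al. [9] obtain $O(\sqrt{\Lambda\bar N/m}\,\log\bar N)$, with a lower bound that lacks the logarithm.

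The sampling models of these papers differ from ours, and their square-root bounds allow unbounded losses. All of the upper bounds just quoted need the feedback per user to grow with $N$. Our rates have no such requirement. They use unsmoothed empirical weights and cover nonlinear scores and $p<2$.

Max-norm bounds [10] are free of logarithms, but they constrain every embedding, as does the analysis of collaborative metric learning in [11]. Bounds for neural collaborative filtering and nonlinear matrix completion appear in [12, 13]. Recent order-optimal results on matrix completion [14] concern exact recovery from noiseless uniform samples. We know of no earlier result that identifies the regularization level at which the training objective itself bounds the risk for fixed $n$.

### 3.3 Origin of the tools

Lemma 1 is a form of the infimum-convolution inequalities of Maurey [15] and Samson [16], proved here for completeness. We also use Rademacher averages with a negative offset [17], the layer-by-layer argument of [18], and the Gaussian projection behind the little Grothendieck inequality. Discarding rarely observed entries, and hiding a hard block inside an easy problem, are ideas used in [8]. The main new steps are Lemmas 2 and 3, which absorb the cost of the user vectors into the penalty without bounding a spectral norm.

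## 4 Optimality of the bound

In this section $B=0$, $A>0$ and $0<p\le2$. Each user provides exactly $n$ preferred items and any number, at least $n$, of others. A *problem* is a finite catalog together with the distributions $P_u^\pm$.

### 4.1 The regularization threshold

**Theorem 2.** *Suppose $\lambda\le\frac1{96}\big(A^2/(\gamma^2n)\big)^{p/4}$. For every $N$ there is a problem with $32n$ items such that, with probability at least $1/32$, some $f\in\mathcal F$ satisfies*

$$
\mathcal L(f)\ge\hat{\mathcal J}_\lambda(f)+\tfrac1{32}.
$$

Theorems 1 and 2 thus locate the threshold at $\lambda\asymp(a^2/n)^{p/4}$ for fixed depth. Its order is $n^{-1/4}$ for RecNet and $n^{-1/2}$ for squared norms.

### 4.2 Minimax rates

We compare a learner with the best model of bounded average norm, through

$$
\mathcal L^*_\Lambda=\inf\big\{\mathcal L_\gamma(f):f\in\mathcal F,\ P\omega_f\le(\Lambda/a^2)^{p/4}\big\}.
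$$

For a function $\bar T:[1,n]\to[0,\infty)$, let $\mathcal P(\bar T)$ be the set of problems with $T\le\bar T$ on $[1,n]$. Define

$$
\rho=\min\Big\{1,\ \inf_{1\le\nu\le n}\big[(\Lambda/\nu)^{p/4}+\bar T(\nu)\big]\Big\}.
$$

**Theorem 3.** *(a) Let $\Lambda\ge1$. Choose $\nu$ attaining the infimum above within a factor two, and let $\hat f$ minimize $\hat{\mathcal J}_{\lambda_\nu}$ over $\mathcal F$ within $1/m$. There is an absolute constant $C$ such that, on every problem in $\mathcal P(\bar T)$,*

$$
\mathbb E\mathcal L(\hat f)-\mathcal L^*_\Lambda\le C\rho.
$$

*(b) Let $\Lambda^{p/4}\ge2^{D+2}$ and $N\ge2^{D+12}n^{3/2}$. For every learner that outputs a score function, in $\mathcal F$ or not, some problem in $\mathcal P(\bar T)$ has*

$$
\mathbb E\mathcal L(\hat f)-\mathcal L^*_\Lambda\ge2^{-D-11}\rho.
$$

*If $\bar T(\nu)=M\nu/(2m)$ and $M\ge32n+2$, this problem has at most $M$ items.*

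Theorems 2 and 3 are proved in Appendix B. Balancing the two terms in $\rho$ gives the following rates, each capped at one.

| Item popularity | $\bar T(\nu)$ | Minimax rate |
|---|---|---|
| Arbitrary, on $M$ items | $M\nu/(2m)$ | $(\Lambda/n)^{p/4}+(\Lambda M/m)^{p/(p+4)}$ |
| Balanced | $\mathbb 1_{\nu>m/M}$ | $(\Lambda(N+M)/m)^{p/4}$ |
| Power-law tail | $(\nu/m)^{\zeta}$, $\zeta>0$ | $(\Lambda/n)^{p/4}+(\Lambda/m)^{p\zeta/(p+4\zeta)}$ |

For the penalty of RecNet, the distribution-free rate is $(\Lambda/n)^{1/4}+(\Lambda M/(Nn))^{1/5}$. For squared norms it is $(\Lambda/n)^{1/2}+(\Lambda M/(Nn))^{1/3}$, so the cube root affects only the items.

## 5 Conclusion

We extended the worst-case bound of [1] to models that learn their representation. Above a regularization threshold of order $n^{-p/4}$, the training objective bounds the ranking risk up to a term that vanishes with the number of users. Both the threshold and the resulting rates are optimal at fixed depth.

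Some questions remain. Our numerical constants are large, and the factor $2^D$ may be avoidable. The minimax lower bound requires $N$ of order at least $n^{3/2}$. Finally, Theorem 1 applies to the output of any optimizer, whereas Theorem 3(a) concerns a near-global minimizer, whose computation we do not address.

## Appendix A: Proof of Theorem 1

Throughout, $\xi_j$ and $\xi'_u$ are independent uniform signs. We use two standard facts, in which the offsets $c_\theta$ are deterministic.

*Symmetrization.* For independent processes $X_j(\theta)$, the ghost-sample argument gives

$$
\mathbb E\sup_\theta\Big[c_\theta+\sum_j\big(X_j(\theta)-\mathbb EX_j(\theta)\big)\Big]\le\mathbb E\sup_\theta\Big[c_\theta+2\sum_j\xi_jX_j(\theta)\Big].
$$

*Contraction* [19]. If $\phi_j$ is $L_j$-Lipschitz and the $t_{\theta j}$ are real numbers, then

$$
\mathbb E\sup_\theta\Big[c_\theta+\sum_j\xi_j\phi_j(t_{\theta j})\Big]\le\mathbb E\sup_\theta\Big[c_\theta+\sum_jL_j\xi_jt_{\theta j}\Big].
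$$

### A.1 Concentration with an offset

**Lemma 1.** *Let $Z_1,\dots,Z_m$ be independent and finitely valued, with independent copies $Z_j'$. Let the functions $X_{\theta j}$ and the numbers $c_\theta$ be uniformly bounded, and put $v_{\theta j}(z)=\mathbb E(X_{\theta j}(z)-X_{\theta j}(Z'_j))_+^2$. Then*

$$
\mathbb E\exp\sup_\theta\Big[c_\theta+\sum_j(X_{\theta j}-v_{\theta j})(Z_j)\Big]\le\exp\mathbb E\sup_\theta\Big[c_\theta+\sum_jX_{\theta j}(Z_j)\Big].
$$

*Proof.* Let $m=1$ and $F=\sup_\theta[c_\theta+X_{\theta1}(Z_1)]$. The concave function $\chi(x)=x-\mathbb E(x-F)_+^2$ has a maximizer $x^*$. The exponent on the left is at most $\sup_{x\le F}\chi(x)=\chi(Y)$, where $Y=\min(F,x^*)$.

For $x\le x^*$ we have $(x-F)_+=(x-Y)_+$. Let $\Delta=Y-Y'$, with $Y'$ an independent copy of $Y$. Jensen's inequality gives

$$
\mathbb Ee^{\chi(Y)-\mathbb EY}\le\mathbb Ee^{\Delta-\Delta_+^2}\le1.
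$$

The last step uses the symmetry of $\Delta$ and the inequality $e^{x-x^2}+e^{-x}\le2$ for $x\ge0$. This inequality is clear for $x\ge1$. For $x\le1$ its left side equals $2e^{-x^2/2}\cosh(x-x^2/2)\le2$. Since $\mathbb EY\le\mathbb EF$, the case $m=1$ follows.

For $m>1$, apply this case to $Z_m$ with the other variables fixed. In the resulting exponent, write $\mathbb E_{Z_m}\sup_\theta$ as a supremum over maps $\vartheta$ from the values of $Z_m$ to indices. This produces a new family,

$$
\bar X_{\vartheta j}=\mathbb E_{Z_m}X_{\vartheta(Z_m)j}\quad(j<m),\qquad
\bar c_\vartheta=\mathbb E\big[c_{\vartheta(Z_m)}+X_{\vartheta(Z_m)m}(Z_m)\big].
$$

By convexity, the function $v$ associated with $\bar X_{\vartheta j}$ is at most $\mathbb E_{Z_m}v_{\vartheta(Z_m)j}$. The induction hypothesis for the new family gives the claim. ∎

### A.2 The complexity of penalized embeddings

Fix $\nu\in[1,n]$, a set $\mathcal H$ of $H$ items, and triplets $z_j=(i_j^+,u_j,i_j^-)$, $j\le m$, in which every user occurs $n$ times. Let $d_i$ count the occurrences of $i$ among the $2m$ item positions. Fix weights $W_i\ge\max(d_i,2\nu)$ for $i\in\mathcal H$. In this subsection $V_i=0$ for $i\notin\mathcal H$, and

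$$
\Pi=n\sum_u\|U_u\|^2+\sum_{i\in\mathcal H}W_i\|V_i\|^2.
$$

**Lemma 2.** *Let $(i_j)$ be either $(i_j^+)$ or $(i_j^-)$. Let $0<\kappa\le\sqrt n$ and $x_u>0$. Then*

$$
\mathbb E\sup\Big[2^{-D}\kappa\sum_j\xi_j\,g(U_{u_j}\odot V_{i_j})-\Pi\Big]\le4\kappa^2\sum_{j:\,i_j\in\mathcal H}\frac{x_{u_j}}{W_{i_j}},
$$

*where the supremum is over all $k$, all $g\in\mathcal G_D$, and all embeddings with $\|U_u\|^2\le x_u$.*

*Proof.* We first remove the network. Let $\Theta_D(c)$ be the left side with $c$ in place of $2^{-D}\kappa$. For $D\ge1$,

$$
\sum_j\xi_jg(U_{u_j}\odot V_{i_j})\le\sup_{g'\in\mathcal G_{D-1}}\Big|\sum_j\xi_j\sigma\big(g'(U_{u_j}\odot V_{i_j})\big)\Big|.
$$

For each choice of sign in the absolute value, the penalized supremum is nonnegative, because zero embeddings are allowed. Bound the maximum of the two suprema by their sum and apply contraction. Since $\Pi\ge0$, this gives $\Theta_D(c)\le2\Theta_{D-1}(c)\le\Theta_{D-1}(2c)$.

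At depth zero, $\langle\beta,U\odot V\rangle=\langle\beta\odot U,V\rangle$ and $\|\beta\odot U\|\le\|U\|$. It therefore suffices to bound the expectation of

$$
X=\sup\Big[\kappa\sum_u\langle U_u,S_u(V)\rangle-\Pi\Big],\qquad S_u(V)=\sum_{j:\,u_j=u}\xi_jV_{i_j}.
$$

Next we reduce to scalars. Define

$$
\psi_u(y)=\max_{c^2\le x_u}\big(\sqrt2\,\kappa cy-nc^2\big).
$$

This function is even, convex and $\kappa\sqrt{2x_u}$-Lipschitz, and $\psi_u(y)\le\kappa^2y^2/(2n)\le y^2/2$. Maximizing over $U_u$ in $X$ gives the term $\psi_u(\|S_u(V)\|/\sqrt2)$.

For a standard Gaussian vector $\Gamma\in\mathbb R^k$, we have $\|v\|/\sqrt2\le\mathbb E|\langle\Gamma,v\rangle|$ and $\|v\|^2=\mathbb E\langle\Gamma,v\rangle^2$. Jensen's inequality, with $y_i=\langle\Gamma,V_i\rangle$, yields

$$
X\le\sup_{y}\Big[\sum_u\psi_u(S_u(y))-\sum_{i\in\mathcal H}W_iy_i^2\Big],
$$

where $y$ ranges over real vectors supported on $\mathcal H$.

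For each fixed $y$,

$$
\sum_u\mathbb E\psi_u(S_u(y))\le\frac12\sum_jy_{i_j}^2\le\frac12\sum_{i\in\mathcal H}W_iy_i^2.
$$

Half of the item penalty thus pays for centering the processes $\psi_u(S_u(\cdot))$. These processes are independent across users. Symmetrization and contraction over the users give

$$
\mathbb EX\le\mathbb E\sup_y\Big[2\sqrt2\,\kappa\sum_u\xi'_u\sqrt{x_u}\,S_u(y)-\frac12\sum_{i\in\mathcal H}W_iy_i^2\Big]
=\sum_{i\in\mathcal H}\frac{\mathbb EY_i^2}{2W_i},
$$

where $Y_i=2\sqrt2\,\kappa\sum_{j:\,i_j=i}\xi'_{u_j}\xi_j\sqrt{x_{u_j}}$. Finally, $\mathbb EY_i^2=8\kappa^2\sum_{j:\,i_j=i}x_{u_j}$. ∎

Put $K=(\nu/2^{11})^{1/2}$. Let $\tilde{\mathcal F}$ be defined like $\mathcal F$, but with amplitude $\gamma2^{-D}K$ in place of $A$, all embedding norms at most one, and $V_i=0$ outside $\mathcal H$.

**Lemma 3.** *With $b=\frac B\gamma\big(\sum_j\|\Phi(u_j,i_j^+)-\Phi(u_j,i_j^-)\|^2\big)^{1/2}$,*

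$$
\mathbb E\sup_{f\in\tilde{\mathcal F}}\Big[\sum_j\xi_j\ell(f(z_j))-\frac\Pi4\Big]\le3b+32KH^*.
$$

*Proof.* Let $f_w$ be the fixed-feature part of $f$. Contraction and Cauchy–Schwarz give

$$
\mathbb E\sup_w\sum_j\xi_j\ell(f_w(z_j))\le\frac1\gamma\mathbb E\sup_w\sum_j\xi_jf_w(z_j)\le b.\tag{4}
$$

This settles the case $H=0$. Suppose $H\ge1$, and set $\Delta_j=\ell(f(z_j))-\ell(f_w(z_j))$. We have $|\Delta_j|\le1$ and $|\Delta_j|\le K\|U_{u_j}\|(\|V_{i_j^+}\|+\|V_{i_j^-}\|)$. Hence

$$
\sum_j\Delta_j^2\le\sum_j|\Delta_j|\le K\Pi.\tag{5}
$$

Put

$$
\eta=\frac1{32K},\qquad\alpha=\log(1+N/H),\qquad x_0=\frac{32\alpha}{\eta n}.
$$

For $l\in\{0,1,2,\dots\}^N$, write $|l|=\sum_ul_u$. Let $\tilde{\mathcal F}_l$ be the subclass on which $l_ux_0\le\|U_u\|^2<(l_u+1)x_0$ for all $u$. We ignore empty subclasses.

Consider $\mathbb E\sup_{\tilde{\mathcal F}_l}[\sum_j\xi_j\Delta_j-\Pi/8]$. Removing the terms $\ell(f_w)$ costs $b$, by (4). After contraction of $\ell$, removing $f_w$ costs another $b$. Two network terms remain, one for $(i_j^+)$ and one for $(i_j^-)$. Give each the penalty $\Pi/16$. Each is then at most $1/16$ of the quantity in Lemma 2, with $\kappa=16K$ and $x_u=(l_u+1)x_0$. The lemma applies because $\kappa^2=\nu/8\le n$.

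Since $W_i\ge d_i$ and $W_i\ge2\nu$,

$$
\sum_{\pm}\ \sum_{j:\,i_j^\pm\in\mathcal H}\frac{1+l_{u_j}}{W_{i_j^\pm}}\le H+\frac{n|l|}\nu.
$$

Using $\nu\le n$, we obtain

$$
\mathbb E\sup_{\tilde{\mathcal F}_l}\Big[\sum_j\xi_j\Delta_j-\frac\Pi8\Big]\le2b+\frac{\nu x_0}{32}\Big(H+\frac{n|l|}\nu\Big)\le2b+\frac\alpha\eta(H+|l|).\tag{6}
$$

Now apply Lemma 1 to the functions $\eta\xi_j\Delta_j$ with offset $-\eta\Pi/8$. By (5), the terms $v$ sum to at most $2\eta^2K\Pi=\eta\Pi/16$. A further $\Pi/16$ of the penalty is still unused, and on $\tilde{\mathcal F}_l$ it is at least $nx_0|l|/16=2\alpha|l|/\eta$. Combining this with (6) and summing over $l$,

$$
\mathbb E\exp\Big(\eta\sup_{\tilde{\mathcal F}}\Big[\sum_j\xi_j\Delta_j-\frac\Pi4\Big]\Big)
\le e^{2\eta b+\alpha H}\sum_le^{-\alpha|l|}
=e^{2\eta b+\alpha H}\Big(1+\frac HN\Big)^N\le e^{2\eta b+H^*}.
$$

Jensen's inequality and (4) complete the proof. ∎

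### A.3 Proof of the theorem

Let $\mathcal H$ be the set of frequent items, and write $T=T(\nu)$.

**Step 1: independent triplets.** For each user, select uniformly at random an ordered list of $n$ distinct positive draws and an ordered list of $n$ distinct negative draws. Pair the two lists. This gives $m$ independent triplets $z_j$, whose empirical law $Q$ satisfies $\mathbb E[Q\mid S]=\hat P$. Therefore

$$
\mathbb E\,\Psi(\hat P)\le\mathbb E\,\Psi(Q)\quad\text{for every convex functional }\Psi.\tag{7}
$$

**Step 2: clipping.** Put $\tau=\sqrt{K/a}$. Then $\lambda\tau^p\ge9$ and $A\tau^2=\gamma2^{-D}K$. Given $f\in\mathcal F$, define $\tilde f\in\tilde{\mathcal F}$ with the same $w$ and $g$, and with

$$
\tilde U_u=\frac{U_u}{\max(\tau,\|U_u\|)},\qquad
\tilde V_i=\frac{V_i\,\mathbb 1_{i\in\mathcal H}}{\max(\tau,\|V_i\|)}.
$$

For any member $\tilde f$ of $\tilde{\mathcal F}$, write $h=\ell(\tilde f)$ and $q(z)=\|\tilde U_u\|^2+\|\tilde V_i\|^2+\|\tilde V_{i'}\|^2$. Let $R(z)\in\{0,1,2\}$ count the rare items in $z$, so that $PR=2T$.

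By homogeneity, $\tilde f(z)=f(z)$ unless $q(z)\ge1$ or $R(z)\ge1$. Also $\min(1,x)^2\le x^p$ for $x\ge0$. Hence

$$
|\ell(f)-h|\le q+R,\qquad 9q\le\lambda\omega_f.\tag{8}
$$

**Step 3: the expected supremum.** Let

$$
\mathfrak R=\mathbb E\sup_{\tilde{\mathcal F}}\,[Ph-Qh-Pq]\ge0.
$$

Symmetrization gives $\mathfrak R\le\frac2m\mathbb E\sup[\sum_j\xi_jh(z_j)-\frac m2Pq]$. Condition on the triplets and take $W_i=\max(d_i,2\mu_i)$. Since $mPq=n\sum_u\|\tilde U_u\|^2+\sum_i\mu_i\|\tilde V_i\|^2$,

$$
\Pi\le2mPq+\sum_{i\in\mathcal H}(d_i-2\mu_i)_+.
$$

The count $d_i$ is a sum of independent Bernoulli variables and has mean $\mu_i$. From $(d_i-2\mu_i)_+\le(d_i-\mu_i)^2/(4\mu_i)$, each term of the last sum has expectation at most $1/4$. Moreover, $\mathbb Eb\le B\mathfrak C/\gamma$. Lemma 3 and $64K=\sqrt{2\nu}$ now give

$$
\mathfrak R\le\frac2m\Big(\frac{3B\mathfrak C}\gamma+32KH^*+\frac H{16}\Big)\le\frac{6B\mathfrak C}{\gamma m}+\frac{2\sqrt\nu\,H^*}m.\tag{9}
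$$

**Step 4: concentration of the loss.** Fix $\eta\in(0,1/2]$ and consider the convex functional

$$
\Psi(Q)=\sup_{\tilde{\mathcal F}}\big[Ph-Qh-Pq-\eta\min(Ph,1-Qh)\big].
$$

Apply Lemma 1 to the functions $-\eta h(z_j)$ with offset $\eta m(Ph-Pq)$. Since $(h(z')-h(z))_+^2\le\min(h(z'),1-h(z))$, the terms $v$ sum to at most $\eta^2m\min(Ph,1-Qh)$. Thus $\mathbb Ee^{\eta m\Psi(Q)}\le e^{\eta m\mathfrak R}$.

By (7) and Markov's inequality, with probability at least $1-e^{-t}$, all members of $\tilde{\mathcal F}$ satisfy

$$
Ph-\eta\min(Ph,1-\hat Ph)\le\hat Ph+Pq+\mathfrak R+\frac t{\eta m}.\tag{10}
$$

**Step 5: concentration of the penalty.** The counts $d_i$ are linear in $Q$, so the functional

$$
\Upsilon(Q)=\max_{\mathcal A\subseteq\mathcal H}\ \sum_{i\in\mathcal A}(\mu_i-2d_i)+\sum_{i\notin\mathcal H}d_i
$$

is convex. Independence of the $2m$ draws gives

$$
\mathbb Ee^{\Upsilon(Q)/2}\le\sum_{\mathcal A\subseteq\mathcal H}\exp\Big(\big(e^{-1}-\tfrac12\big)\sum_{i\in\mathcal A}\mu_i+2mT(\sqrt e-1)\Big)\le2^He^{1.3mT}.
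$$

The laws $P$ and $\hat P$ have the same user marginal, and $\|\tilde V_i\|\le1$. By (7) and Markov's inequality, with probability at least $1-e^{-t}$, all members of $\tilde{\mathcal F}$ therefore satisfy

$$
Pq-2\hat Pq+\hat PR\le\frac{\Upsilon(\hat P)}m\le2.6\,T+\frac{1.4H+2t}m.\tag{11}
$$

**Step 6: conclusion.** Both (10) and (11) hold with probability at least $1-\delta$. Assume that they do, and let $f$ satisfy the variance condition. Write $\mathcal L=\mathcal L(f)$, so that $\min(\mathcal L,1-\mathcal L)\le2r$. Put $X=\mathcal L-\hat Ph$ and $y=\min(\mathcal L,Ph)$.

The left side of (10) is increasing in $Ph$, so (10) remains true with $y$ in place of $Ph$. By (8), $y\ge\mathcal L-Pq-2T$. Also $\min(y,1-\hat Ph)\le2r+X_+$. It follows that

$$
X-\eta X_+\le2Pq+2T+\mathfrak R+2\eta r+\frac t{\eta m}.
$$

Choose $\eta=\theta/(1+\theta)$, where $\theta=\min\{1,\sqrt{t/(m(\mathfrak R+2r))}\}$. This choice does not depend on the sample. Then

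$$
\begin{aligned}
X&\le4Pq+4T+\mathfrak R+\theta(\mathfrak R+2r)+\Big(\frac1\theta+3\Big)\frac tm\\
&\le4Pq+4T+\mathfrak R+2\sqrt{\frac{(\mathfrak R+2r)t}m}+\frac{4t}m.
\end{aligned}\tag{12}
$$

By (8), $\hat Ph\le\hat P\ell(f)+\hat Pq+\hat PR$. Add this to (12) and use (11), multiplied by four:

$$
\mathcal L\le\hat P\ell(f)+9\hat Pq+14.4\,T+\frac{5.6H}m+\mathfrak R+2\sqrt{\frac{(\mathfrak R+2r)t}m}+\frac{12t}m.
$$

Inequalities (8) and (9), together with $H\le\sqrt\nu H^*$, give (2).

If $A=0$, take $h=\ell(f)$ and omit $q$, $R$, $T$ and Step 5. Symmetrization and (4) give $\mathfrak R\le2B\mathfrak C/(\gamma m)$, and (12) is the stated bound. ∎

## Appendix B: Proofs of Theorems 2 and 3

### B.1 A family of hard problems

Call $N'$ of the users *hard*, and split them into $d$ types of equal size. Put $\varepsilon=N'/N$ and $G=4nN'/d$. Create $G$ groups of eight items. Each type has one favorite item in each group, chosen uniformly and independently.

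For a hard user, $P_u^+$ is uniform on the $G$ favorites of the user's type, and $P_u^-$ is uniform on all $8G$ items. The remaining users, if there are any, share two further items, one always positive and one always negative. Counting only negative draws shows that each of the $8G$ items has

$$
\mu_i\ge\frac{nN'}{8G}=\frac d{32}.\tag{13}
$$

*Every learner makes errors.* For each type, the sample reveals the favorites of at most $G/4$ groups. The other favorites remain uniform given the sample. For a fresh triplet of a hard user, both items lie in unrevealed groups with probability at least $9/16$. Conditionally on this event and on the sample, the two items are exchangeable, so any score errs with probability at least $1/2$. Averaging over the favorites,

$$
\mathbb E\mathcal L(\hat f)\ge\frac{9\varepsilon}{32}.\tag{14}
$$

*A good model exists.* Let $f^*$ give score $\gamma$ to a hard user's favorites and score zero to the other items. The class $\mathcal G_D$ contains a function that sums the coordinates of nonnegative vectors, so this score can be realized in either of two ways:

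- Use one coordinate per type. Let $U_u$ be $c$ times the indicator of the user's type. Let $V_i$ be $c/\sqrt d$ times the indicator of the types that favor $i$. Take $c^2=\gamma\sqrt d/A$.
- Use one coordinate per item. Let $V_i=ce_i$, and let $U_u$ be $c/\sqrt G$ times the indicator of the user's favorites. Take $c^2=\gamma\sqrt G/A$.

All these vectors have norm at most $c$, and we use the cheaper realization. The remaining users and their positive item receive the value $\sqrt{\gamma/A}$ on one extra coordinate. Their negative item receives the zero vector. A margin error occurs only when a hard user's negative draw is a favorite. Hence

$$
\mathcal L_\gamma(f^*)=\frac\varepsilon8,\qquad
P\omega_{f^*}\le\Big(\frac\gamma A\Big)^{p/2}\Big[2(1-\varepsilon)+3\varepsilon\min(d,G)^{p/4}\Big].\tag{15}
$$

### B.2 Proof of Theorem 2

Take $N'=d=N$, so that $G=4n$ and there are $32n$ items. By (15) and the assumption on $\lambda$, $\mathbb E\hat{\mathcal J}_\lambda(f^*)\le\frac18+\frac1{16}$. Let $\hat f$ minimize $\hat{\mathcal J}_\lambda$ within $1/32$. By (14), for some choice of favorites,

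$$
\mathbb E\big[\mathcal L(\hat f)-\hat{\mathcal J}_\lambda(\hat f)\big]\ge\frac9{32}-\frac18-\frac1{16}-\frac1{32}=\frac1{16}.
$$

The quantity in brackets is at most one, so it is at least $1/32$ with probability at least $1/32$. ∎

### B.3 Proof of Theorem 3

**(a)** Theorem 1 with $r=1/4$ covers all of $\mathcal F$. Integrating its tail gives

$$
\mathbb E\sup_f\big[\mathcal L(f)-\hat{\mathcal J}_{\lambda_\nu}(f)\big]\le2\mathfrak B+\frac{C'}{\sqrt m}
$$

for an absolute constant $C'$. For every $f$ admitted in the definition of $\mathcal L^*_\Lambda$,

$$
\mathbb E\hat{\mathcal J}_{\lambda_\nu}(\hat f)\le\mathcal L_\gamma(f)+\lambda_\nu P\omega_f+\frac1m\le\mathcal L_\gamma(f)+408\Big(\frac\Lambda\nu\Big)^{p/4}+\frac1m.
$$

The claim follows from (3), from $m^{-1/2}\le\nu^{-1/2}\le(\Lambda/\nu)^{p/4}$, and from the trivial bound $\mathcal L\le1$.

**(b)** Put $x=\Lambda(2/\rho)^{4/p}\ge1$, so that $(\Lambda/x)^{p/4}=\rho/2$. The definition of $\rho$ gives

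$$
\bar T(\nu)\ge\rho/2\qquad\text{whenever }x\le\nu\le n.\tag{16}
$$

Let $y=\lceil\min(x,n)\rceil$ and $\varepsilon_0=\rho/(96\cdot2^D)$. Since $\rho\ge n^{-1/2}$, the assumption on $N$ gives $\varepsilon_0N\ge32n\ge32y$. Let $N'$ be the largest multiple of $32y$ not exceeding $\varepsilon_0N$. Then $\varepsilon_0/2\le\varepsilon\le\varepsilon_0$. Take $d=32y$ if $x\le n$, and $d=N'$ otherwise. In the second case $G=4n$. In both cases $d\ge32y$ and $\min(d,G)\le64x$.

*The problems belong to $\mathcal P(\bar T)$.* By (13), the hard items have $\mu_i\ge\min(x,n)$. The two other items have $\mu_i\ge n$. Thus $T(\nu)=0$ for $\nu\le\min(x,n)$. For $x<\nu\le n$, inequality (16) gives $T(\nu)\le\varepsilon\le\bar T(\nu)$.

*The model $f^*$ is admissible.* By (15) and $(64x)^{p/4}\le16\Lambda^{p/4}/\rho$,

$$
a^{p/2}P\omega_{f^*}\le2^D\Big[2+\frac{48\,\varepsilon_0\Lambda^{p/4}}\rho\Big]=2^{D+1}+\frac{\Lambda^{p/4}}2\le\Lambda^{p/4}.
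$$

Hence $\mathcal L^*_\Lambda\le\varepsilon/8$. By (14), some choice of favorites gives excess risk at least

$$
\frac{5\varepsilon}{32}\ge\frac{5\varepsilon_0}{64}\ge2^{-D-11}\rho.
$$

Finally, let $\bar T(\nu)=M\nu/(2m)$ and $M\ge32n+2$. If $x>n$, there are $32n+2$ items. If $x\le n$, then (16) gives $\rho m/x\le M$, and the number of items is

$$
8G+2=\frac{nN'}y+2\le\frac{\varepsilon_0m}x+2\le\frac M{96}+2\le M.\qquad∎
$$
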